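# Model-free prediction of a whole map: when can local conformal prediction be chained?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many spatial questions concern a large number of unobserved locations at once, but local spatial conformal prediction treats one location at a time. The usual geostatistical remedy is sequential simulation, in which each simulated value is added to the data. We determine when local conformal prediction survives being chained in this way. Suppose the locations are sampled at random and the $n$th is predicted from its $m_n$ nearest predecessors. If $\sum 1/(nm_n)<\infty$, then every sampler compatible with the conformal intervals is asymptotically valid, however many locations are simulated. If the series diverges, as it does for any fixed neighborhood size, the chained conformal bounds become vacuous. Resampling from the neighbors then produces a mosaic with no nugget, and coverage tends to zero. Validity uniformly over the map has a second sharp threshold, $\sum 1/(n\sqrt{m_n})<\infty$. On a sphere, with slightly larger neighborhoods, chaining gives asymptotically exact prediction intervals for spatial totals without smoothness or stationarity.

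## 1 Introduction

A map of prediction intervals does not answer every question asked of spatial data. A regulator may need the number of residences at which a pollutant exceeds a limit, and this requires joint prediction at many locations. Geostatistics obtains joint predictions by *sequential simulation*: visit the unobserved locations in random order, draw each response from a local predictive distribution, and treat the draw as data from then on (Journel and Alabert, 1989; Emery, 2004). The feedback carries uncertainty about the spatial signal from one location to the next.

Mao, Martin and Reich (2020) supplied a model-free local predictor. They showed that a process built from a continuous spatial signal and a nugget is locally exchangeable, so that conformal prediction from the $m$ nearest neighbors is asymptotically valid. They call this *local spatial conformal prediction* (LSCP), and they list its restriction to one location as a limitation. Later local and spatial methods also guarantee coverage for one target at a time (Hore and Barber, 2023; Jiang and Xie, 2024; Sen and Saha, 2026). Here we ask whether LSCP can be chained. Does it remain valid when it is fed its own predictions, and does the simulated map keep the nugget on which its validity rests?

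The answer depends on two series. Let $m_n$ be the number of neighbors used at the $n$th location. When each response is resampled from its neighbors and $m_n\asymp(\log n)^p$, there are three regimes.

| Growth | Behavior of the chain |
|---|---|
| $0\le p\le1$ | The nugget disappears and coverage tends to zero. |
| $1<p\le2$ | Intervals are valid at typical locations, but collapse infinitely often in every region. |
| $p>2$ | Intervals are valid uniformly over locations and steps. |

Neither threshold is visible in a single step. With real data, nearest-neighbor distribution estimates are consistent when $m_n\to\infty$ and $m_n/n\to0$ (Stone, 1977). Under continuity they are uniformly consistent when also $m_n/\log n\to\infty$ (Devroye, 1978).

The two extreme neighborhood sizes are well understood. If all predecessors are used, the chain is the Pólya urn behind the Bayesian bootstrap (Rubin, 1981), the prototype of predictive resampling (Fong, Holmes and Walker, 2023). Convergence of predictive resampling has recently been proved for kernel-based rules (Battiston and Cappello, 2025; Christensen et al., 2026). If only the nearest predecessor is used, the chain is the Poissonian coloring of Preater (2009) and Aldous (2018). It converges to a random partition, whose frontier is fractal (Basdevant et al., 2023). Our results locate the transition between these extremes. They also bear on recursive training with synthetic data. Keeping all earlier data prevents collapse in regular parametric models (Gerstgrasser et al., 2024; Dey and Donoho, 2024), whereas here a consistent local method can collapse although nothing is discarded.

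Section 2 gives the setting. Section 3 defines the chained algorithm and states the two thresholds. Section 4 treats spatial totals, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Spatial setting

Let $S_1,S_2,\ldots$ be iid locations with distribution $\mu$ on a compact set $\mathcal D\subset\mathbb R^{\bar d}$. Given the locations, the responses $Y_i$ are independent with distribution functions $F(\cdot\mid S_i)$. Only $Y_1,\ldots,Y_N$ are observed, where $N\ge2$.

Unless stated otherwise, $F$ is only assumed measurable. This includes the processes $Y(s)=\psi(L(s),E(s))$ of Mao et al. (2020) with iid noise $E$, after conditioning on a measurable signal $L$. The spread of $F(\cdot\mid s)$ is the nugget.

Fix integers $1\le m_n\le n-1$ for $n\ge2$. We use two regularity conditions.

**(A1)** Euclidean spheres centered in $\mathcal D$ are $\mu$-null. For some $d,c,C>0$, we have $cr^d\le\mu\{B(s,r)\}\le Cr^d$ for all $s\in\mathcal D$ and $0<r\le\operatorname{diam}\mathcal D$.

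**(A2)** The sequence $m_n$ is non-decreasing. For some $C$ and $0\le\theta<1$, we have $m_n\le Cm_t(n/t)^\theta$ whenever $n\ge t$.

Condition (A1) holds on a square or a sphere for any density bounded away from zero and infinity. Condition (A2) allows constants, powers of $\log n$, and sublinear powers of $n$.

### 2.2 Local conformal prediction

Let $Y_{(1)}\le\cdots\le Y_{(m)}$ be the responses at the $m$ locations nearest a target, and let $\widehat F$ be their empirical distribution function. We use the signed non-conformity scores $\delta_i=\pm y_i$. These are the infill limit of signed Kriging scores. Indeed, as the neighborhood shrinks, a working covariance with a nugget tends to a matrix $a\mathbf 1\mathbf 1^\top+bI$ with $b>0$, under which the signed residuals are ordered as the responses are.

The resulting one-sided conformal intervals are $(-\infty,Y_{(l)}]$ and $[Y_{(m+1-l)},\infty)$, each with nominal level $l/(m+1)$. A distribution function $H$ gives all of them at least their nominal probability exactly when

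$$
\frac{m\widehat F(y)}{m+1}\le H(y)\le\frac{m\widehat F(y)+1}{m+1}\qquad\text{for all }y. \tag{1}
$$

This is the local form of the predictive band of Hill (1968) and Vovk et al. (2019).

The equal-tailed interval is $[Y_{(l)},Y_{(m+1-l)}]$ with $l=\lfloor\alpha(m+1)/2\rfloor$. In statements about these intervals, we fix $\alpha\in(0,1)$ and assume that $m_n+1\ge2/\alpha$ eventually, since otherwise the interval is the whole line.

## 3 Chained spatial conformal prediction

### 3.1 The chained algorithm

Let $\mathcal N_n(s)$ index the $m_n$ locations among $S_1,\ldots,S_{n-1}$ nearest to $s$, with ties broken by index. Write $\mathcal N_n=\mathcal N_n(S_n)$.

> **Algorithm 1 (chained LSCP).** Set $Y_i^*=Y_i$ for $i\le N$. For $n=N+1,N+2,\ldots$:
>
> 1. Form $F_n^*(y\mid s)=m_n^{-1}\sum_{i\in\mathcal N_n(s)}1\{Y_i^*\le y\}$.
> 2. Draw $Y_n^*$ from a distribution in the band (1), with $m=m_n$ and $\widehat F=F_n^*(\cdot\mid S_n)$.

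Any rule for Step 2 is called a *compatible sampler*. It may depend on all the locations and on $Y_1^*,\ldots,Y_{n-1}^*$. The *neutral sampler* uses $H=\widehat F$. That is, it chooses a *parent* $\pi(n)$ uniformly from $\mathcal N_n$ and sets $Y_n^*=Y_{\pi(n)}^*$.

Each step leaves probability $1/(m_n+1)$ undetermined. The accumulated imprecision has an exact, distribution-free expression.

**Theorem 1.** *Suppose only that spheres centered in $\mathcal D$ are $\mu$-null, and let $k>N$. As the compatible sampler varies, the probability of $\{Y_k^*\le y\}$, given the locations and the observed responses, ranges over an interval. Its length $w_{N,k}$ depends only on the locations, and*

$$
\mathsf E\,w_{N,k}=1-\frac{m_k}{m_k+1}\prod_{N<j<k}\Bigl\{1-\frac1{j(m_j+1)}\Bigr\}.
$$

For global prediction, $m_j=j-1$, this equals $1/(N+1)$ for every $k$. With 15 neighbors, $k=100N$ and $N$ large, it is about $0.30$. If $\sum1/(nm_n)=\infty$, it tends to one as $k\to\infty$, whatever the sample size.

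### 3.2 Theoretical validity of the chain

Let $\Gamma_n(s)$ be the equal-tailed interval computed from $\{Y_i^*:i\in\mathcal N_n(s)\}$. Let $c_n(s)$ be the probability that the true distribution $F(\cdot\mid s)$ assigns to it. At $n=N+1$ this is the conditional coverage of ordinary LSCP.

The next theorem shows that the series in Theorem 1 also governs the neutral sampler, which makes no use of the undetermined probability.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) Suppose $\sum1/(nm_n)<\infty$. For every $F$, every $y$, and every choice of compatible samplers,*

$$
\lim_{N\to\infty}\ \sup_{n>N}\ \mathsf E\int|F_n^*(y\mid s)-F(y\mid s)|\,\mu(ds)=0.
$$

*If each $F(\cdot\mid s)$ is continuous, the same holds with integrand $|c_n(s)-(1-\alpha)|$.*

*(b) Suppose $\sum1/(nm_n)=\infty$. Fix any $N$ and use the neutral sampler. There is a random measurable map $A:\mathcal D\to\{1,\ldots,N\}$ such that*

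$$
\lim_{n\to\infty}\mathsf E\int\frac1{m_n}\sum_{i\in\mathcal N_n(s)}1\{Y_i^*\ne Y_{A(s)}\}\,\mu(ds)=0.
$$

*If each $F(\cdot\mid s)$ is continuous, then $\mathsf E\int c_n\,d\mu\to0$.*

In case (b), the domain splits into at most $N$ pieces, each filled with copies of one observation. To see where the series comes from, trace two nearby simulated values back through their parents. In each doubling of $n$, the two lines have a chance of order $1/m_n$ to meet. The nugget is lost exactly when these chances are not summable.

### 3.3 Simultaneous validity

Theorem 2 averages over locations. Control of the whole map requires larger neighborhoods.

**Theorem 3.** *Assume (A1) and (A2), and use the neutral sampler.*

*(a) Suppose $\sum1/(n\sqrt{m_n})<\infty$ and $F(y\mid s)$ is jointly continuous. As $N\to\infty$, both*

$$
\sup_{n>N}\sup_{s,y}|F_n^*(y\mid s)-F(y\mid s)|
\quad\text{and}\quad
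\sup_{n>N}\sup_s|c_n(s)-(1-\alpha)|
$$

*tend to zero in probability.*

*(b) Suppose $\sum1/(n\sqrt{m_n})=\infty$. For every $N$ and $F$, with probability one, every non-empty relatively open subset of $\mathcal D$ contains infinitely many locations $S_n$ at which $\Gamma_n(S_n)$ is a single point.*

Each doubling of $n$ perturbs the local distribution by order $m_n^{-1/2}$. At a typical location these perturbations add in squares, which gives the first threshold. At exceptional locations they align, which gives the second.

## 4 Joint prediction on a sphere

We now use the chain to predict a total

$$
T=\sum_{k=N+1}^M g(Y_k),
$$

where $g:\mathbb R\to[0,1]$ is measurable. An exceedance count is an example. Let $T^*$ be the same sum computed from the simulated responses. As in Appendix A.1 of Mao et al. (2020), we work on a sphere to remove edge effects.

**Theorem 4.** *Let $\mu$ be uniform on the unit sphere in $\mathbb R^3$, and use the neutral sampler. Assume (A2), $m_n\ge(\log n)^4$ for large $n$, and $\sigma^2=\mathsf E\operatorname{Var}\{g(Y_1)\mid S_1\}>0$. Let $M=M_N\ge2N$ be arbitrary. Let $I_N$ be the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $T^*$, given $S_1,\ldots,S_M$ and $Y_1,\ldots,Y_N$. Then, as $N\to\infty$,*

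$$
\mathsf P(T\in I_N)\to1-\alpha,
\qquad
|I_N|=\{2z_{\alpha/2}\,\sigma+o_{\mathsf P}(1)\}\sqrt{M(M-N)/N},
$$

*where $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile.*

No continuity of $F$ is assumed. The usual interval based on the sample mean has $\operatorname{Var}\{g(Y_1)\}$ in place of $\sigma^2$, so the chain removes the entire contribution of the spatial signal.

The feedback is essential here. Drawing the targets independently from their original LSCP bands gives a conditional variance of at most $(M-N)/4$, which is far too small when $M\gg N$.

## 5 Discussion

Local conformal prediction can be chained indefinitely, provided its neighborhoods grow as the map fills in. The required growth is only polylogarithmic, but no fixed neighborhood size suffices.

The failures in Theorems 2 and 3 are asymptotic and can be very slow near the thresholds. Theorem 1 gives an exact measure of imprecision for a finite map. We have assumed random locations, no covariates, and the infill form of the signed Kriging score. Grids and Kriging scores at a positive neighborhood radius are not covered. The exponent 4 in Theorem 4 is not claimed to be sharp, and totals over regions with a boundary would need a further bias analysis.

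## Supplementary materials

Below, $c$ and $C$ are positive constants that depend only on $\mathcal D$ and the constants in (A1)–(A2), unless indicated. Put $r_n=(m_n/n)^{1/d}$ and $\beta=(1-\theta)/d$. By (A2),

$$
r_n\le Cr_t(t/n)^\beta\quad(n\ge t),
\qquad
r_n\ge cr_t\quad(t\le n\le2t). \tag{2}
$$

### Backward walks

The *walk from $(s,n)$* starts at index $n$, regarded as located at $s\in\mathcal D$. It first steps to a uniform member of $\mathcal N_n(s)$. From each index $i\ge2$ reached afterwards, it steps to a uniform member of $\mathcal N_i$.

For $t<n$, let $a_t$ be its first index not exceeding $t$. Let $G_t(j)$ be the probability, given the locations, that the walk stopped at $a_t$ visits $j$. Thus $G_t(n)=1$. Write $G=G_N$.

**Lemma 1.** *Averaging over the locations, the events that the walk visits $j$, for $1\le j<n$, are independent with probabilities $1/j$. In particular, $\mathsf EG_t(j)=1/j$ for $t<j<n$.*

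*Proof.* Almost surely there are no distance ties. Given the locations, the probability of an initial path $n>i_1>\cdots>i_k$ is symmetric in $S_1,\ldots,S_{i_k-1}$. By exchangeability, the next index is uniform on $\{1,\ldots,i_k-1\}$. A complete path therefore has probability $(n-1)^{-1}\prod_{i_l\ge2}(i_l-1)^{-1}$. Independent Bernoulli$(1/j)$ indicators give the same probability to this set of indices. ∎

**Lemma 2.** *Assume (A1)–(A2). For $2\le t<n$, let $\Delta_t$ be the largest distance from $s$ reached by the walk stopped at $a_t$. Then $\mathsf E\Delta_t\le Cr_t$.*

*Proof.* Fix $0<\gamma<\min(1,\beta/8)$. For $u=2^bt<n$, let $R_u(y)$ be the distance from $y$ to its $m_{2u}$th nearest point among $S_1,\ldots,S_u$. If $m_{2u}>u$, set $R_u=\operatorname{diam}\mathcal D$. A step from an index in $(u,2u]$, located at $y$, has length at most $R_u(y)$. Define

$$
Z_u=r_u^{-1}\sup_{y\in\mathcal D}\{R_u(y)-\gamma\|y-s\|\}_+.
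$$

We claim that $\mathsf EZ_u^2\le C$. If $m_{2u}>u$, this follows from $r_u\ge c$.

Otherwise, suppose $Z_u>z$, and put $\lambda_l=2^lzr_u$. For some $y\in\mathcal D$ and $l\ge0$, we have $R_u(y)>\lambda_l$ and $\|y-s\|\le2\lambda_l/\gamma$. The set $\mathcal D\cap B(s,2\lambda_l/\gamma)$ has a fixed $\lambda_l/2$-net of at most $C$ points. One of the balls of radius $\lambda_l/2$ around these points contains fewer than $m_{2u}$ of the first $u$ locations.

Since $\lambda_l\le\operatorname{diam}\mathcal D$, each such count is binomial with mean at least $c2^{ld}z^dm_u$. This exceeds $2m_{2u}$ once $z$ exceeds a constant. Chernoff's bound then gives

$$
\mathsf P(Z_u>z)\le C\sum_{l\ge0}\exp(-c2^{ld}z^d),
$$

which proves the claim.

A step from $(u,2u]$ changes the distance from $s$ from $x$ to at most $(1+\gamma)x+r_uZ_u$. If $K_b$ counts the visited indices in $(t,2^{b+1}t]$, it follows that

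$$
\Delta_t\le\sum_b r_uZ_uK_b(1+\gamma)^{K_b}
\le\gamma^{-1}\sum_b r_uZ_u(1+\gamma)^{2K_b}.
$$

Lemma 1 and $(1+\gamma)^4-1\le15\gamma$ give $\mathsf E(1+\gamma)^{4K_b}\le C2^{15\gamma b}$. By Cauchy–Schwarz and (2), $\mathsf E\Delta_t\le Cr_t\sum_b2^{-(\beta-8\gamma)b}\le Cr_t$. ∎

**Lemma 3.** *For every configuration of locations,*

$$
\sum_{j<n}G_t(j)^2\le2\sum_{t<i\le n}\frac{G_t(i)}{m_i}.
$$

*Proof.* The left side is the expected number of indices below $n$ shared by two independent stopped walks. Suppose the first walk enters a shared index $j$ from $i'$ and the second enters it from $i\le i'$. Then $j$ is the first index below $i$ on the first walk. Given the first walk, and the second up to $i$, the probability of stepping to this particular index is at most $1/m_i$. Sum over $i$ and over the two orderings of the walks. ∎

We also need a linear representation. For measurable $g:\mathbb R\to[0,1]$, put

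$$
\ell(s)=\int g(y)\,F(dy\mid s),
\qquad
p_n(s)=\frac1{m_n}\sum_{i\in\mathcal N_n(s)}g(Y_i^*).
$$

Let $\varepsilon_j=g(Y_j)-\ell(S_j)$ for $j\le N$, and $\varepsilon_j=g(Y_j^*)-p_j(S_j)$ for $j>N$. Repeated substitution gives

$$
p_n(s)=u_n(s)+\sum_{j<n}G(j)\varepsilon_j,
\qquad
u_n(s)=\sum_{j\le N}G(j)\ell(S_j). \tag{3}
$$

Under the neutral sampler, given the locations, the $\varepsilon_j$ are martingale differences bounded by one.

### Proof of Theorem 1

Let $f_k$ be the conditional probability in the statement. By (1),

$$
f_k=\frac{b_k+\sum_{i\in\mathcal N_k}f_i}{m_k+1}
\qquad\text{for some }b_k\in[0,1].
$$

Every constant sequence $b_k=b\in[0,1]$ is attainable. To attain it, copy a uniform neighbor with probability $m_k/(m_k+1)$, and otherwise output $y$ or $y+1$ with probabilities $b$ and $1-b$.

The recursion is linear and increasing, so the range of $f_k$ is the interval between its values for $b=0$ and $b=1$. Subtracting these two recursions gives

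$$
1-w_{N,k}=\frac{m_k}{m_k+1}\cdot\frac1{m_k}\sum_{i\in\mathcal N_k}(1-w_{N,i}),
$$

with $w_{N,i}=0$ for $i\le N$. Hence $1-w_{N,k}$ is the conditional mean of the product of $m_j/(m_j+1)$ over the indices $j>N$ visited by the walk from $(S_k,k)$. Lemma 1 evaluates its expectation. ∎

### Proof of Theorem 2

Let $X\sim\mu$ be independent of everything else.

**Part (a).** Put $\tau_N=1/m_N+\sum_{i>N}1/(im_i)$, which tends to zero. For the neutral sampler, (3) and Lemmas 1 and 3 give

$$
\mathsf E\{p_n(X)-u_n(X)\}^2\le2\tau_N.
$$

For a general compatible sampler, take $g=1_{(-\infty,y]}$. By (1), the conditional mean of $\varepsilon_j$ is at most $1/m_j$ in absolute value for $j>N$. Centering the $\varepsilon_j$ therefore gives $\mathsf E|p_n(X)-u_n(X)|\le\sqrt{2\tau_N}+\tau_N$.

It remains to show that $\mathsf E|\ell(S_{a_N})-\ell(X)|\to0$, uniformly in $n$, for the walk from $(X,n)$. For a Borel set $V$ and $K>0$, let

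$$
J=\{j\le N:S_j\in V,\ \|S_j-X\|\le Kr_N\}.
$$

By (A1), $\mathsf E|J|\le CK^dm_N\mu(V)$.

Fix an integer $L\ge2$. By Lemma 1, the walk misses $(N,LN]$ with probability at most $1/L$, and visits at most $1+\log L$ of its indices on average. If $|J|\le zm_N$, each step from that range lands in $J$ with conditional probability at most $z$. Together with Lemma 2 and Markov's inequality, this yields

$$
\mathsf P(S_{a_N}\in V)\le\frac CK+\frac1L+z(1+\log L)+\frac{CK^d\mu(V)}z.
$$

Choosing $K$ and $L$, and then $z$, shows that this probability tends to zero with $\mu(V)$, uniformly in $N$ and $n$.

By Lusin's theorem, $\ell$ agrees with a continuous $[0,1]$-valued function outside a set of arbitrarily small measure. For a continuous function, the desired convergence follows from Lemma 2. We conclude that

$$
\lim_{N\to\infty}\sup_{n>N}\mathsf E|p_n(X)-\ell(X)|=0. \tag{4}
$$

This holds for $g=1_{(-\infty,y]}$ under every compatible sampler, and for every $g$ under the neutral sampler.

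If each $F(\cdot\mid s)$ is continuous, monotonicity on finer and finer finite grids extends (4) to $\sup_y|F_n^*(y\mid X)-F(y\mid X)|$. The coverage statement follows from

$$
|c_n(s)-(1-\alpha)|\le2\sup_y|F_n^*(y\mid s)-F(y\mid s)|+C/m_n. \tag{5}
$$

**Part (b).** The plan of bounding displacement and then forcing coalescence in reversed time is due to Aldous (2018), for one neighbor. Here we need a coalescence probability of order $1/m_t$ on each geometric range of indices.

Start two lines of descent from $(X,n)$ and $(X,n')$. Their first steps are chosen independently, and afterwards both follow the sampler's parents $\pi$. Each line is distributed as a backward walk. Let $q_t=\mathsf P(a_t\ne a_t')$, which is non-decreasing for $N\le t<\min(n,n')$. We show that $q_N\to0$ as $\min(n,n')\to\infty$.

Suppose $q_N\ge\delta>0$. Let $\mathcal E_t$ be the event that:

- the points $S_{a_t}$ and $S_{a_t'}$ are distinct and lie in $B(X,Kr_t)$;
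- at most $K'm_t$ of the first $t$ locations lie in $B(X,3Kr_t)$.

By Lemma 2, (A1) and Markov's inequality, we can choose $K$ and $K'$, depending on $\delta$ but not on $t,n,n'$, so that $\mathsf P(\mathcal E_t)\ge\delta/2$.

Take $t=2Lu$, with integers $u\ge N$ and $L\ge2$. Condition on $X$, the unordered set $\{S_1,\ldots,S_t\}$, and the two points $S_{a_t},S_{a_t'}$. These determine $\mathcal E_t$. The law of the two points, given $X$ and all locations, does not depend on the order of the first $t$ locations. Hence that order is conditionally uniform.

On $\mathcal E_t$, let $i>i'$ be the indices of the two points. The conditional probability that $u<i\le2u$ is

$$
\frac{3u^2-u}{t(t-1)}\ge\frac1{2L^2}.
$$

Given such indices, every other point of the set precedes $i$ with probability at most $1/L$. Every point closer to $S_i$ than $S_{i'}$ lies in $B(X,3Kr_t)$. The expected number of these points that precede $i$ is therefore at most

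$$
K'm_t/L\le CK'L^{\theta-1}m_u\le m_u/2,
$$

once $L$ is chosen large in terms of $\delta$. Thus $i'\in\mathcal N_i$ with conditional probability at least $1/2$.

Given the locations, the parents of indices up to $t$ are independent of $(a_t,a_t')$. So if $i'\in\mathcal N_i$, then $\pi(i)=i'$ with probability $1/m_i\ge1/m_t$. In that case $a_u=a_u'$, because $i>u$. Consequently,

$$
q_t-q_u\ge\frac{\delta}{8L^2m_t}.
$$

Sum over $t=N(2L)^k<\min(n,n')$ with $k\ge1$. The left sides sum to at most one. By monotonicity and the assumed divergence, $\sum_k1/m_{N(2L)^k}=\infty$. Hence $q_N\ge\delta$ is impossible when $\min(n,n')$ is large.

Let $\nu_n(s)\in\mathbb R^N$ list the fractions of $\mathcal N_n(s)$ descended from each observation, counting an observation as its own descendant. We have proved that $\mathsf E\langle\nu_n(X),\nu_{n'}(X)\rangle\to1$. Probability vectors have Euclidean norm at most one, so $\nu_n$ is Cauchy in $L^2(\mathsf P\otimes\mu)$. Its limit is a probability vector of norm one, and hence a coordinate vector. Let $A(s)$ be that coordinate. This proves the first assertion.

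Finally, $\lfloor\alpha(m_n+1)/2\rfloor\ge\alpha m_n/4$ for large $n$. So $\Gamma_n(s)$ is a single point whenever more than a fraction $1-\alpha/4$ of the neighboring responses agree. For continuous $F(\cdot\mid s)$, such an interval has coverage zero. ∎

### Proof of Theorem 3

**Part (a).** Monotonicity gives

$$
\frac{\log n}{\sqrt{m_n}}\le C\sum_{\sqrt n<j\le n}\frac1{j\sqrt{m_j}}\longrightarrow0. \tag{6}
$$

Let $\mathcal R_N$ be the event that, for all $n>N$:

1. for every $s$, the locations indexed by $\mathcal N_n(s)$ lie within $2Kr_n$ of $s$;
2. at least a quarter of the indices in $\mathcal N_n$ are at most $n/2$.

For a large constant $K$ and large $n$, cover $\mathcal D$ by at most $Cn$ balls of radius $Kr_n$, each with expected count at least $2m_n$. Chernoff's bound shows that the first property fails at $n$ with probability at most $Cne^{-cm_n}$. Since $\mathcal N_n$ is a uniform $m_n$-subset of $\{1,\ldots,n-1\}$, Hoeffding's bound shows that the second fails with probability at most $e^{-m_n/8}$. By (6), $\mathsf P(\mathcal R_N)\to1$.

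Condition on locations in $\mathcal R_N$. After its first step, a walk leaves any block $(u,2u]$, $u\ge N$, with probability at least $1/4$ per step. Therefore

$$
\sum_{u<i\le2u}G(i)\le5. \tag{7}
$$

By (2), its expected total displacement up to $a_N$ is at most $Cr_N$. For continuous $\ell$, it follows that

$$
\sup_{n>N}\sup_s|u_n(s)-\ell(s)|=o(1),\quad\text{uniformly on }\mathcal R_N. \tag{8}
$$

Set $n_k=N^{2^k}$. Let $e_k$ be the supremum of $|p_n(s)-u_n(s)|$ over $s$ and $N<n\le n_k$, with $e_0=0$. For $n_k<n\le n_{k+1}$, stopping the substitution behind (3) at level $n_k$ gives

$$
p_n(s)-u_n(s)=\sum_{j<n}G_{n_k}(j)\varepsilon_j
+\sum_{N<j\le n_k}G_{n_k}(j)\{p_j(S_j)-u_j(S_j)\}.
$$

The second sum is at most $e_k$ in absolute value. By Lemma 3 and (7), the squared coefficients in the first sum total at most $C(\log n_k)/m_{n_k}$.

The first sum depends on $s$ only through $\mathcal N_n(s)$. That set is determined by the signs of fewer than $n^2$ affine functions of $s$, so it takes at most $Cn^{2\bar d}$ values. The Azuma–Hoeffding inequality and a union bound give, for a sufficiently large constant $C_1$,

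$$
e_{k+1}\le e_k+C_1\frac{\log n_k}{\sqrt{m_{n_k}}}
$$

except with probability $C/n_k$. Summing and using (6), with conditional probability at least $1-C/N$,

$$
\sup_ke_k\le C\sum_{j>\sqrt N}\frac1{j\sqrt{m_j}}\longrightarrow0.
$$

Together with (8), this proves uniform convergence for each $g=1_{(-\infty,y]}$. Joint continuity of $F$ and compactness of $\mathcal D$ reduce the supremum over $y$ to a finite grid, up to an arbitrarily small error. Now apply (5).

**Part (b).** We bias the choice of parents near a random point, and show that the bias is almost undetectable. This is the change-of-measure and second-moment method familiar from multiplicative chaos (Kahane, 1985).

Give index $j\le N$ the label $\xi_j=j/N$, and let later indices inherit the labels of their parents. For $j>N$, let $v_j$ be the variance of the labels in $\mathcal N_j$. In this proof, let $\varepsilon_j$ be $\xi_j$ minus the mean of those labels.

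If the most common label in $\mathcal N_j$ has frequency $f$, then $v_j\ge(1-f)/(2N^2)$. Since $\mathcal D$ has a countable base, it suffices to show that

$$
V=\inf\{v_j:j>t,\ S_j\in U\}=0\quad\text{almost surely},
$$

for each $t\ge N$ and each non-empty relatively open $U$. Let $V_n\in[0,1]$ be the same infimum restricted to $j<n$, with $\inf\emptyset=1$.

Choose $s_0\in U$ and $\rho>0$ with $\mathcal D\cap B(s_0,2\rho)\subset U$. Independently draw $X$ from $\mu_0=\mu\{\cdot\mid B(s_0,\rho)\}$. Fix $K\ge1$ and $\eta\in(0,1]$. Take $t_0\ge t$ so large that $Kr_j\le\rho$ for $j>t_0$. Define

$$
h_j(x)=\frac{\eta}{\sqrt{m_j}}1\{\|S_j-x\|\le Kr_j\},
\qquad
\Lambda_n(x)=\prod_{t_0<j<n}\{1+h_j(x)\varepsilon_j\}.
$$

Given the locations, $\Lambda_n(x)$ is a non-negative martingale with mean one. Let $\mathsf Q$ have density $\Lambda_n(X)$ with respect to $\mathsf P$. It leaves the law of $X$ and the locations unchanged. With $\bar\Lambda_n=\int\Lambda_n\,d\mu_0$,

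$$
\mathsf EV\le\mathsf EV_n\le\mathsf E_{\mathsf Q}V_n+\mathsf E|\bar\Lambda_n-1|. \tag{9}
$$

*The last term of (9).* First integrate out the parents in reverse order, and then use independence of the locations. This gives

$$
\begin{aligned}
\mathsf E\Lambda_n(x)\Lambda_n(x')
&\le\prod_{j>t_0}\{1+\mathsf Eh_j(x)h_j(x')\}\\
&\le\exp\Bigl(CK^d\eta^2\sum_{j>t_0}j^{-1}1\{\|x-x'\|\le2Kr_j\}\Bigr).
\end{aligned}
$$

Since $r_j\le Cj^{-\beta}$, we can choose $\eta=\eta(K)$ so that the right side is at most $C_K\|x-x'\|^{-d/2}$. By (A1), this is $\mu_0\otimes\mu_0$-integrable. For $x\ne x'$, the exponential equals one when $t_0$ is large. Dominated convergence gives

$$
\lim_{t_0\to\infty}\sup_n\mathsf E(\bar\Lambda_n-1)^2=0. \tag{10}
$$

*The term $\mathsf E_{\mathsf Q}V_n$.* Let $G$ refer to the unbiased walk from $(X,n)$. As in (3), the mean label in $\mathcal N_n(X)$ equals $\sum_{j\le N}G(j)\xi_j+\sum_{N<j<n}G(j)\varepsilon_j$, and it is at most one. Under $\mathsf Q$, the conditional mean of $\varepsilon_j$ is $h_j(X)v_j$ for $j>t_0$, and zero otherwise. Hence

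$$
D_n\,\mathsf E_{\mathsf Q}(V_n\mid X,\text{locations})\le1,
\qquad
D_n=\sum_{t_0<j<n}G(j)h_j(X). \tag{11}
$$

Put $H_n=\sum_{t_0<j<n}\eta/(j\sqrt{m_j})$, which tends to infinity. By Lemma 1, the sum of $\eta/\sqrt{m_j}$ over visited indices in $(t_0,n)$ has mean $H_n$ and variance at most $H_n$. We obtain $D_n$ from this sum by deleting the terms with $\|S_j-X\|>Kr_j$ and averaging over the walk.

A deletion in a block $(u,2u]$, where $u=2^bt_0<n$, requires $\Delta_u>cKr_u$. By Lemma 2, this has probability at most $C/K$. The number of visits to the block has bounded second moment. By Cauchy–Schwarz and monotonicity of $m_n$, the deleted terms have total mean at most

$$
CK^{-1/2}\sum_{b:\,u<n}\frac{\eta}{\sqrt{m_u}}\le CK^{-1/2}(1+H_n).
$$

Thus $\limsup_n\mathsf P(D_n<H_n/2)\le CK^{-1/2}$. The variable $D_n$ has the same law under $\mathsf Q$, so (11) gives $\limsup_n\mathsf E_{\mathsf Q}V_n\le CK^{-1/2}$.

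In (9), let $n\to\infty$, then $t_0\to\infty$ using (10), and finally $K\to\infty$. We obtain $\mathsf EV=0$. ∎

### Proof of Theorem 4

We return to the notation of (3) and take $N$ large. Put $P_{ij}=1\{j\in\mathcal N_i\}/m_i$. Define weights, backwards from $j=M$, by

$$
W_j=1\{j>N\}+\sum_{j\vee N<i\le M}W_iP_{ij}. \tag{12}
$$

Repeated substitution gives

$$
T^*=\widehat T+\sum_{N<j\le M}W_j\varepsilon_j,
\qquad
\widehat T=\sum_{j\le N}W_jg(Y_j).
$$

**Step 1: the weights.** Put $\eta_i=(\log i)^{-1/4}$ and $\delta_i=(\log i)^{-4/3}$. For $\kappa\in\{-1,0,1\}$, let $w_i=(M/i)(1+\kappa\eta_i)$. For $j\le M$ and $t=j\vee N$, we claim that

$$
\Bigl|\sum_{t<i\le M}w_i\Bigl(P_{ij}-\frac1{i-1}\Bigr)\Bigr|\le C\delta_t\frac Mt, \tag{13}
$$

except with a probability that decays faster than every power of $t$, uniformly in $M$.

Let $\omega_{ij}$ be the measure of the cap centered at $S_i$ with $S_j$ on its boundary. Given $S_j$, the variables $\omega_{ij}$, $i>t$, are iid uniform. The measure of the cap defining $\mathcal N_i$ is the $m_i$th order statistic of $i-1$ uniforms. It lies between $(1\pm\delta_i)m_i/(i-1)$, except with probability $2e^{-cm_i\delta_i^2}$.

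When this holds for all $i>t$, each $m_iP_{ij}$ lies between the two indicators $1\{\omega_{ij}\le(1\pm\delta_i)m_i/(i-1)\}$. The resulting upper and lower bounds for $\sum_iw_iP_{ij}$ are sums of independent terms bounded by $2M/(tm_t)$. Their variances are at most $CM^2/(t^2m_t)$, and their means are within $C\delta_tM/t$ of $\sum_iw_i/(i-1)$. Bernstein's inequality proves the claim, since $m_i\delta_i^2\ge(\log i)^{4/3}$.

For $t\ge N$, let $\Omega_t$ be the event that (13) holds for all $\kappa$ and all $j$ with $j\vee N\ge t$. Then $\mathsf P(\Omega_t^c)\le t^{-3}$.

For $N<j\le M$, telescoping gives

$$
w_j-1-\sum_{j<i\le M}\frac{w_i}{i-1}
=\kappa\Bigl\{\eta_j+\sum_{j<i\le M}\frac{M(\eta_j-\eta_i)}{i(i-1)}\Bigr\}.
$$

The expression in braces is at least $c(M/j)(\log j)^{-5/4}$. To check this, use its first term if $M\le4j$, and the terms $2j<i\le4j$ otherwise. It therefore exceeds the error in (13). Downward induction in (12) shows that, on $\Omega_t$,

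$$
|jW_j/M-1|\le\eta_j\qquad(j>N,\ j\ge t). \tag{14}
$$

On $\Omega_N$, equations (12)–(14) and $M\ge2N$ also give, uniformly,

$$
W_j=\{1+o(1)\}(M-N)/N\qquad(j\le N). \tag{15}
$$

**Step 2: the spatial signal cancels.** For any $\ell\in L^2(\mu)$, define

$$
\mathcal B(\ell)=\sum_{N<k\le M}\ell(S_k)-\sum_{j\le N}W_j\ell(S_j).
$$

We prove that

$$
\mathsf E\mathcal B(\ell)^2=o(M^2/N). \tag{16}
$$

The measure $\mathsf E\sum_{j\le N}W_j1\{S_j\in\cdot\}$ is rotation invariant and has mass $M-N$. Hence $\mathsf E\mathcal B(\ell)=0$.

First let $\ell$ be continuous. Write $u_j=\ell(S_j)$ for $j\le N$ and $u_i=\sum_jP_{ij}u_j$ for $i>N$, so that $\mathcal B=\sum_{k>N}\{\ell(S_k)-u_k\}$. Replace $S_l$ by an independent copy $S_l'$, and mark the recomputed quantities with primes. Put $t=l\vee N$ and $\zeta=\ell(S_l)-\ell(S_l')$. Subtracting the two recursions gives

$$
\mathcal B-\mathcal B'=1\{l>N\}\zeta-1\{l\le N\}W_l\zeta-\sum_{i>N}W_if_i,
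\qquad
f_i=\sum_j(P_{ij}-P_{ij}')u_j'.
$$

Clearly $f_i=0$ for $i<l$. Suppose $\mathcal R_N$ holds for both samples. Then the neighborhoods shrink uniformly and (8) applies. If $l>N$, this gives $f_l=\zeta+o(1)$. For $i>t$, there are four cases.

- If $l$ belongs to neither $\mathcal N_i$ nor $\mathcal N_i'$, then $f_i=0$.
- If it belongs to both, then $f_i=0$ and $\zeta=o(1)$.
- If it belongs only to $\mathcal N_i$, it is replaced by an index $j$ located near $S_l$. Then $m_if_i=u_l'-u_j'=-\zeta+o(1)$.
- If it belongs only to $\mathcal N_i'$, it replaces an index $j$ located near $S_l'$. Then $m_if_i=u_j'-u_l'=o(1)$.

Thus $f_i=-\zeta P_{il}+o(1)(P_{il}+P_{il}')$, uniformly. By (12), all terms involving $\zeta$ cancel, leaving

$$
|\mathcal B-\mathcal B'|\le o(1)\Bigl\{W_l+\sum_{i>t}W_i(P_{il}+P_{il}')\Bigr\}.
$$

Without $\mathcal R_N$, the same bound holds with $C\|\ell\|_\infty$ in place of $o(1)$. If $\Omega_t$ holds for both samples, the expression in braces is at most $CM/t$, by (12)–(14). In all cases, $|\mathcal B-\mathcal B'|\le4M\|\ell\|_\infty$.

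It follows that $\mathsf E(\mathcal B-\mathcal B')^2$ is $o(1)M^2/t^2$ uniformly in $l$, and is also at most $C\|\ell\|_\infty^2M^2/t^2$. The Efron–Stein inequality states that $\operatorname{Var}\mathcal B\le\frac12\sum_l\mathsf E(\mathcal B-\mathcal B')^2$. Since $\sum_l(l\vee N)^{-2}\le2/N$, we obtain (16) for continuous $\ell$, together with

$$
\mathsf E\mathcal B(\ell)^2\le C(M^2/N)\|\ell\|_\infty^2. \tag{17}
$$

To remove continuity, we use the little Grothendieck theorem (Pisier, 2012, Section 5). It states that, for a bounded linear map $\mathcal B$ from $C(\mathcal D)$ to a real Hilbert space, there is a probability measure $\nu$ with

$$
\|\mathcal B\ell\|^2\le\frac\pi2\|\mathcal B\|^2\int\ell^2\,d\nu\qquad\text{for all }\ell\in C(\mathcal D).
$$

Here the left side is unchanged when $\ell$ is rotated. Averaging over rotations replaces $\nu$ by $\mu$, so (17) holds with the $L^2(\mu)$ norm.

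For fixed $N$ and $M$, the map $\mathcal B$ is continuous on $L^2(\mu)$, because $|\mathcal B(\ell)|\le M\sum_{k\le M}|\ell(S_k)|$. The improved bound therefore extends to all of $L^2(\mu)$. Approximation by continuous functions proves (16).

**Step 3: matching normal limits.** Now take $\ell(s)=\mathsf E\{g(Y_1)\mid S_1=s\}$, and let $\sigma^2(s)$ be the corresponding conditional variance. Put $b_N^2=M(M-N)/N$, so that $b_N^2\ge M^2/(2N)$. With $e_k=g(Y_k)-\ell(S_k)$,

$$
T-\widehat T=\sum_{N<k\le M}e_k-\sum_{j\le N}W_je_j+\mathcal B(\ell).
$$

Given the locations, the $e_k$ are independent, centered and bounded. On $\Omega_N$, their coefficients are $O(M/N)=o(b_N)$. By (15) and the law of large numbers, their weighted sum has conditional variance

$$
\{\sigma^2+o_{\mathsf P}(1)\}\Bigl\{M-N+\frac{(M-N)^2}N\Bigr\}=\{\sigma^2+o_{\mathsf P}(1)\}b_N^2.
$$

Lindeberg's theorem and (16) show that $(T-\widehat T)/(\sigma b_N)$ converges to a standard normal variable.

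Given the locations and the observed responses, $T^*-\widehat T$ is a martingale sum. Its increments are $o(b_N)$ on $\Omega_N$. Its predictable variance is $\sum_{j>N}W_j^2v_j$, where $v_j$ is now the variance of $g(Y_i^*)$ over $i\in\mathcal N_j$. Applying (4) to $g$ and $g^2$ gives

$$
\sup_{j>N}\mathsf E|v_j-\sigma^2(S_j)|\to0.
$$

Also $\sum_{N<j\le M}(M/j)^2\sim b_N^2$, and each term is an $O(1/N)$ fraction of the sum. By (14) and Chebyshev's inequality, the predictable variance is $\{\sigma^2+o_{\mathsf P}(1)\}b_N^2$.

A martingale array with uniformly vanishing increments, and predictable variance tending to one in probability, is asymptotically standard normal (Hall and Heyde, 1980, Chapter 3). Apply this conditionally, along subsequences on which its hypotheses hold almost surely. The conditional law of $(T^*-\widehat T)/(\sigma b_N)$ then converges in probability to the standard normal law. The endpoints of $I_N$ are therefore $\widehat T\pm z_{\alpha/2}\sigma b_N+o_{\mathsf P}(b_N)$, and both assertions follow. ∎
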